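# How Many Interventional Queries Can One Time-Series Causal Model Answer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal generative models for time series are fitted once and then used for many queries, whereas efficient estimators are built one query at a time. We determine the statistical cost of the first approach. Suppose we have $n$ trajectories of fixed length from a causally stationary system without hidden confounding, a pilot fit with Hellinger error at most $\epsilon$, and a list of $N$ bounded queries satisfying an overlap condition. In the worst case over graphs, state spaces, pilots and lists, the minimax error per query of a single fitted model has order
$$\min\Big\{\epsilon,\ \epsilon^2+\sqrt{\log(2+N/N_*)/n}\Big\}.$$
The capacity $N_*$ is $\sqrt n$ if the fitted model must keep the window causal graph and time-invariant mechanisms. It is $n$ if any causal model is allowed. When $N=o(N_*)$ and $\epsilon=o(n^{-1/4})$, a bounded reweighting of the pilot reproduces all $N$ one-step estimates up to $o_P(n^{-1/2})$. No smoothness or Donsker condition is used. For sequentially randomized trials on finite alphabets of any size, unrestricted causal models have capacity $n$ without a pilot.

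## 1 INTRODUCTION

Decisions about time-varying treatments involve many strategies, subgroups and outcomes. G-computation [Robins, 1986] addresses all of them by fitting one model of the system and simulating interventions in it. Deep causal generative models follow this plan [Li et al., 2021, Javaloy et al., 2023]. In particular, the Time-Series Causal Normalizing Flow (TSCNF) of Yeom et al. [2026] shares its mechanisms across time and masks them by a window causal graph. In their experiments, this one design competes with methods tailored to individual queries.

Semiparametric theory offers a different plan. A flexible fit with error $\epsilon$ generally has bias of order $\epsilon$, and a correction designed for one query reduces the bias to order $\epsilon^2$. However, corrected answers to different queries need not be the answers of any one causal model. Targeted learning builds the corrections into the model [van der Laan and Rubin, 2006, van der Laan and Gruber, 2016, Cho et al., 2024], with guarantees for fixed targets or under Donsker-type conditions. For an arbitrary list of $N$ queries, a union bound costs a factor $\sqrt{\log N}$ on every answer.

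This leaves open how many queries one model can answer as accurately as query-specific estimators. We find this number, up to constants, for the model class of TSCNF and for the class of all causal models. The two numbers differ even though the true system lies in the smaller class.

**Contributions** The following results concern bounded queries with overlap, a fixed horizon, and no hidden confounding.

1. We correct a pilot so that it reproduces many one-step estimates at once. If its error is $o(n^{-1/4})$, this works for $o(\sqrt n)$ queries within the stationary class and for $o(n)$ queries with one additional accept–reject step (Thm. 1).
2. We prove matching worst-case minimax bounds for both classes, for all $n$, $N$ and $\epsilon\le1$ (Thm. 2). The lower bounds hold on one three-variable graph, for every training procedure.
3. We remove the pilot for sequentially randomized trials on finite alphabets (Thm. 3).

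Appendix A discusses the closest earlier work.

## 2 PRELIMINARIES

A trajectory consists of variables $X_t^j$, for $t\le T$ and $j\le d$, with values in standard Borel spaces. We list its $m=dT$ nodes as $X_1,\dots,X_m$ in a causal order that respects time. Some variables are treatments, and $\mathcal N$ is the set of all other nodes.

We write $Qf=\int f\,dQ$, and use the same notation for integration against a kernel. The empirical distribution is $\mathbb P_n$. The Hellinger distance is given by $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. For a random variable $Z$, let $\|Z\|_{\rm rms}=(\mathbb EZ^2)^{1/2}$.

**Causal Framework** A *causal model* $M$ specifies a kernel $p_e(dx_e\mid x_{<e})$ for each $e\in\mathcal N$. A *strategy* $\sigma$ specifies a kernel $\sigma_e(dx_e\mid x_{<e})$ for each treatment node. Their product is the trajectory law $P_{M,\sigma}$. We denote the class of all causal models by $\mathfrak M_{\rm all}$.

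**Stationary Models** A window causal graph $\mathcal G$ with maximal lag $\tau$ assigns parents $U_e$ to each node. A model belongs to $\mathfrak M_{\rm stat}$ if each $p_e$ depends on the past only through $U_e$, and each variable uses the same kernel at all times $t>\tau$. The first $\tau$ steps have their own kernels. This partitions $\mathcal N$ into *blocks* $b$ of nodes that share a kernel $p_b$.

For real variables with positive conditional densities, conditional quantile maps turn such a model into a masked triangular flow. Thus $\mathfrak M_{\rm stat}$ is the nonparametric class that TSCNF parameterizes.

## 3 PROBLEM SETUP

**Assumptions** We observe $n$ independent trajectories from $P=P_{M,\pi}$, where $M\in\mathfrak M_{\rm stat}$ and the assignment strategy $\pi$ are unknown. There is no hidden confounding, so intervening with $\sigma$ yields $P_{M,\sigma}$.

We are given a *pilot* $P_0=P_{M_0,\pi^0}$, where $M_0\in\mathfrak M_{\rm stat}$ has kernels $p^0_e$. An example is a TSCNF trained on separate data. All we know about its quality is
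$$H(P,P_0)\le\epsilon,\qquad 0<\epsilon\le1 .$$
This is a structure-agnostic formulation in the sense of Balakrishnan et al. [2023].

**Target estimands** We are given $N$ queries
$$q_k(M)=P_{M,\sigma_k}\,g_k,\qquad |g_k|\le1,$$
where each $g_k$ is a measurable function of the whole trajectory. We assume *overlap*: $\sigma_{k,e}(\cdot\mid x_{<e})\le\kappa\,\pi^0_e(\cdot\mid x_{<e})$ for a constant $\kappa\ge1$. This covers static and dynamic regimes for discrete treatments with pilot propensities at least $1/\kappa$, as well as stochastic interventions on continuous treatments with bounded density ratio. Subgroup means are ratios of two queries.

Put $F_k=g_k\prod_{e\notin\mathcal N}d\sigma_{k,e}/d\pi^0_e$. Then, for every causal model $M'$,
$$q_k(M')=P_{M',\pi^0}F_k,\qquad |F_k|\le\kappa^m. \tag{1}$$

**Risk** A *problem* consists of the graph, the state spaces, the pilot, $\epsilon$ and the list. A learner knows the problem and returns one model $\hat M\in\mathfrak M$. The minimax risk is
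$$\mathcal R(\mathfrak M)=\inf_{\hat M}\ \sup_{(M,\pi)}\ \max_{k\le N}\ \|q_k(\hat M)-q_k(M)\|_{\rm rms},$$
where the supremum is over all systems satisfying the assumptions. The maximum is outside the expectation. Query-specific estimators therefore pay nothing for large $N$, and any dependence on $N$ comes from requiring one model.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $T$ and $\kappa$ unless stated otherwise.

## 4 ONE MODEL FOR MANY QUERIES

### 4.1 QUERY-SPECIFIC ESTIMATES

For bounded $F$, let $V_eF(x_{\le e})$ be the integral of $F$ against the pilot kernels of all later nodes, treatments included. For a block $b$, draw $e$ uniformly from $b$ and, independently, $X\sim P_0$. Using a regular conditional distribution, define
$$\gamma_b(z,x)=\mathbb E\big[V_eF(X_{<e},x)\mid U_e=z\big],\qquad \psi_b=\gamma_b-p^0_b\gamma_b .$$
Write $\psi_e=\psi_b(U_e,X_e)$ for $e\in b$, and put $\phi=\sum_{e\in\mathcal N}\psi_e$. These functions are bounded and linear in $F$.

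For $F=F_k$, we obtain the efficient influence function $\phi_k$ of $q_k$ at $P_0$ in the stationary model. The one-step estimate is
$$\hat q_k=q_k(M_0)+\mathbb P_n\phi_k .$$
Its root mean squared error is at most $C(\epsilon^2+n^{-1/2})$ (Lem. 1).

### 4.2 TILTING THE PILOT

A *tilt* is a family of functions $v_b(z,x)$ with $|v_b|\le 1/(2m)$ and $p_b^0v_b=0$. Write $v_e=v_b(U_e,X_e)$ for $e\in b$, and $v_e=0$ at treatment nodes. A tilt defines two models:
$$M_v^\times:\quad p_e=p_e^0\,(1+v_e),\qquad\qquad M_v^+:\quad p_e=p^0_e\,\frac{1+\sum_{e'\le e}v_{e'}}{1+\sum_{e'<e}v_{e'}} .$$

Under every strategy, their densities relative to the pilot are $\prod_e(1+v_e)$ and $1+\sum_ev_e$, respectively. The model $M_v^\times$ lies in $\mathfrak M_{\rm stat}$. The model $M^+_v$ generally does not, but it is easy to sample: simulate the pilot and accept the trajectory with probability $\frac23(1+\sum_e v_e)$.

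Let $\hat M^\times$ and $\hat M^+$ minimize $\max_k|q_k(\cdot)-\hat q_k|$, up to $1/n$, over the two families. For $\hat M^+$ this is a convex problem. A measurable choice exists because we can search a countable dense set of attainable answer vectors in $\mathbb R^N$.

### 4.3 THEORETICAL DISCUSSION

Define $\Gamma(x)=x^{1/4}$ for $x\le1$ and $\Gamma(x)=\sqrt{1+\log x}$ for $x\ge1$.

**Theorem 1** (Simultaneous correction)**.** *Under the assumptions of Sec. 3,*
$$\Big\|\max_k|q_k(\hat M^\times)-\hat q_k|\Big\|_{\rm rms}\le C\Big(\epsilon^2+\frac{\Gamma(N/\sqrt n)}{\sqrt n}\Big),$$
$$\Big\|\max_k|q_k(\hat M^+)-\hat q_k|\Big\|_{\rm rms}\le C\Big(\epsilon^2+\frac{\Gamma(N/n)}{\sqrt n}\Big).$$

**Proof Sketch** By convex duality, it suffices to examine each combination $\phi_u=\sum_ku_k\phi_k$ with $\|u\|_1\le1$. The data call for a change of $\mathbb P_n\phi_u$ in the corresponding answer. An additive tilt can change that answer by a constant times $P_0|\phi_u|$. A multiplicative tilt must also be small in $L^2$ to control its quadratic terms, which leaves less room. Two maximal inequalities compare the required change with the available change, uniformly in $u$.

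Both thresholds are necessary. Let
$$r(x)=\min\Big\{\epsilon,\ \epsilon^2+\sqrt{\log(2+x)/n}\Big\}.$$
Let $\mathcal G_*$ be the window graph with $\tau=1$, covariate $L$, binary treatment $A$, binary outcome $Y$, and edges
$$L_{t-1}\to L_t,\qquad L_t\to A_t,\qquad L_t\to Y_t,\qquad A_t\to Y_t .$$

**Theorem 2** (Minimax risk of one model)**.**

*(a) Every problem satisfies $\mathcal R(\mathfrak M_{\rm stat})\le C\,r(N/\sqrt n)$ and $\mathcal R(\mathfrak M_{\rm all})\le C\,r(N/n)$.*

*(b) Fix $T\ge3$. For all $n$, $N$ and $\epsilon\in(0,1]$, there is a problem on $\mathcal G_*$, with finite alphabets and $\kappa=2$, such that $\mathcal R(\mathfrak M_{\rm stat})\ge c\,r(N/\sqrt n)$. There is also such a problem with $\mathcal R(\mathfrak M_{\rm all})\ge c\,r(N/n)$.*

**Proof Sketch** The two lower bounds have different causes.

When the covariate persists, a stationary model on $\mathcal G_*$ draws two outcomes from the same mechanism. The mean of their product is the square of the fitted conditional mean. Fitting $N$ orthogonal subgroup contrasts, each with noise $n^{-1/2}$, inflates this square by about $N/n$. This exceeds $n^{-1/2}$ when $N\gg\sqrt n$.

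An arbitrary causal model must use one covariate law under both treatments. A sampled unit, however, carries information about only one treatment. Hence the model cannot follow the evidence about both arms without overreacting to the evidence about the covariate law. We give a combination of three queries that detects this, and hide it in a random list of length $N\gg n$.

**Corollary 1** (Capacity)**.** *Fix $d\ge3$, $T\ge3$ and $\kappa\ge2$, and let $n^{-1/2}\ll\epsilon\ll n^{-1/4}$. Put $N_*=\sqrt n$ for $\mathfrak M_{\rm stat}$ and $N_*=n$ for $\mathfrak M_{\rm all}$. The worst-case minimax risk is $O(n^{-1/2})$ if and only if $N=O(N_*)$. If $N=o(N_*)$, one model in the class matches all $N$ one-step estimates up to $o_P(n^{-1/2})$.*

This follows from Thms. 1 and 2, adding constant variables when $d>3$. Below capacity, the answers of the model inherit the limit laws and confidence intervals of the one-step estimates. At the other extreme, if $\log(N/n)\ge n\epsilon^2$, no causal model improves on the worst-case order of the pilot's error. Each query separately can still be estimated at rate $\epsilon^2+n^{-1/2}$.

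**Theorem 3** (Randomized trials)**.** *Suppose the alphabets are finite, $\pi$ is known, and overlap holds relative to $\pi$. Let the true model be any member of $\mathfrak M_{\rm all}$, with no pilot given. For every list of $N$ queries,*
$$\mathcal R(\mathfrak M_{\rm all})\le C\min\big\{1,\sqrt{\log(2+N/n)/n}\big\}.$$
*The constant does not depend on the alphabet sizes. For each $T\ge3$ and all $n,N$, a matching lower bound holds for some trial on $\mathcal G_*$.*

All proofs are in Appendix B.

## 5 CONCLUSION

With an accurate pilot, one causal model can replace query-specific estimators for order $n$ queries, and in the worst case for no more. Requiring the window graph and causal stationarity lowers this number to order $\sqrt n$. It can therefore help to impose both on the pilot and relax them in the final model.

The results have the following limits.

- The constants may grow exponentially with the horizon, and the list must be known when the model is corrected.
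- Point interventions on continuous treatments and conditioning on an exact continuous history are not covered.
- The corrected models need not be representable by a prescribed network.
- The lower bounds are worst-case statements. The $\sqrt n$ bound uses a covariate that can repeat exactly. A flow whose mechanisms read dequantization noise need not lie in $\mathfrak M_{\rm stat}$ on the original alphabet, and then only the bound for $\mathfrak M_{\rm all}$ applies.

We have not determined the capacity of the intermediate class that keeps the graph but lets mechanisms vary over time.

# Supplementary Material

## A APPENDIX FOR PRELIMINARY

### A.1 EXTENDED RELATED WORKS

**One fit for many targets** Bickel and Ritov [2003] asked when one estimator can be plugged into many functionals. Tilting a pilot along influence functions is the idea of targeted learning [van der Laan and Rubin, 2006]. Universal submodels [van der Laan and Gruber, 2016], the undersmoothed highly adaptive lasso [van der Laan et al., 2019] and kernel debiasing [Cho et al., 2024] treat many targets under Donsker-type or approximation conditions. Multicalibration gives guarantees that are uniform over a class and pays for its complexity [Kim et al., 2022]. We allow arbitrary growing lists and determine the exact order of the per-query cost.

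**Query-specific corrections** Influence functions for time-invariant Markov models appear in Kallus and Uehara [2022]. OrthoGen [Garriga et al., 2026] debiases a generator of the outcome under a given treatment sequence, and does not aim at one model of the whole process. The optimality of a second-order bias for a single functional is due to Balakrishnan et al. [2023] and Jin and Syrgkanis [2024]. The term $\epsilon^2$ in our lower bounds is their phenomenon.

**The cost of a valid distribution** Robins and Ritov [1997] showed that methods ignoring known propensities can fail in randomized studies. Our lower bounds also cover methods that use them. The closest result in spirit is that of Abowd et al. [2021]: under differential privacy, releasing nonnegative microdata increases per-query error by logarithmic factors.

**Tools** Conditions of the form $N^2/n\to0$ are familiar from likelihood theory [Portnoy, 1988]. Lem. 2 is the usual argument behind the convex aggregation rate [Tsybakov, 2003, Lecué, 2013], based on Maurey's sampling method [Pisier, 1981]. Lem. 3 applies that method at several scales, an idea used by Bourgain [2014] and Haviv and Regev [2016]. Its rate for $N\ge n$ has the form of Spencer's [1985] discrepancy bound.

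## B APPENDIX FOR THEORETICAL RESULTS

We write $\|\cdot\|_0$ for the norm of $L^2(P_0)$. The vector $u$ always ranges over the unit $\ell_1$ ball of $\mathbb R^N$. A subscript $u$ denotes a linear combination, as in $\phi_u=\sum_ku_k\phi_k$.

### B.1 BIAS OF THE ONE-STEP ESTIMATES

The identity $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ and Cauchy–Schwarz give
$$|Qf-Q'f|\le2H(Q,Q')\|f\|_{L^2(Q')}+H^2(Q,Q')\|f\|_\infty. \tag{2}$$

Let $\Delta(dx\mid z)$ be a signed kernel with total mass zero and bounded variation. The definition of $\gamma_b$ and Fubini's theorem give
$$\sum_{e\in b}P_0\!\int V_eF(X_{<e},x)\,\Delta(dx\mid U_e)=\sum_{e\in b}P_0\!\int\psi_b(U_e,x)\,\Delta(dx\mid U_e). \tag{3}$$

**Lemma 1.** *For every $k$, $|q_k(M_0)-q_k(M)|\le C\epsilon$ and $\|\hat q_k-q_k(M)\|_{\rm rms}\le C(\epsilon^2+n^{-1/2})$.*

*Proof of Lem. 1.* For $e\in\mathcal N$, let $\Delta_e=p_e-p_e^0$, and let $h_e(x_{<e})$ be the Hellinger distance between these two kernels.

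The norm $\|h_e\|_0$ is the Hellinger distance between $P_{0,<e}\otimes p_e$ and $P_{0,\le e}$. Both laws are within $\epsilon$ of $P_{\le e}$, so $\|h_e\|_0\le2\epsilon$. Put $Q=P_{M,\pi^0}$. Adding one node at a time and using the triangle inequality gives $H(Q,P_0)\le\sum_e\|h_e\|_0\le C\epsilon$.

Write $F=F_k$. We have $F-P_0F=\sum_e(V_eF-V_{e-1}F)$. Under $Q$, the conditional mean of the $e$-th term given the past is $\Delta_eV_eF$ for $e\in\mathcal N$, and zero otherwise. Also, $p_e^0\psi_e=0$ everywhere. Hence
$$q_k(M)-q_k(M_0)=\sum_{e\in\mathcal N}Q[\Delta_eV_eF],\qquad P\phi_k=\sum_{e\in\mathcal N}P[\Delta_e\psi_e].$$

Each integrand is bounded in absolute value by $Ch_e$. By (2), replacing $Q$ and $P$ with $P_0$ changes each sum by at most $C\epsilon^2$. The resulting sums are $O(\epsilon)$. They are equal by (3), because $\Delta_e$ is the same throughout a block. Finally, $\hat q_k$ has variance at most $C/n$. □

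### B.2 TWO MAXIMAL INEQUALITIES

Every $u$ is the mean of a random vector whose values are zero or signed coordinate vectors. Call the average $w$ of $\ell$ independent copies an *$\ell$-sample of $u$*. It takes values in a set $\mathcal U_\ell$ that does not depend on $u$, with
$$\log|\mathcal U_\ell|\le\Lambda(\ell):=\log\binom{2N+\ell}{\ell}.$$
Note that $\Lambda(\ell)\ge1$. Applying $\log\binom{a+b}{a}\le a(1+\log(1+b/a))$ with $(a,b)=(\ell,2N)$ and with $(a,b)=(2N,\ell)$ gives
$$\Lambda(\ell)\le\ell\big(1+\log(1+2N/\ell)\big),\qquad \Lambda(\ell)\le C\min\{\sqrt{N\ell},\,N^{1/3}\ell^{2/3}\}. \tag{4}$$

**Lemma 2.** *There is a random variable $S\ge0$ with $\|S\|_{\rm rms}\le C(\epsilon^2+\Gamma(N/\sqrt n)/\sqrt n)$ such that*
$$\mathbb P_n\phi_u\le\sqrt S\,\|\phi_u\|_0+S\qquad\text{for all }u.$$

*Proof of Lem. 2.* By scaling, assume $|\phi_k|\le1$. Put $x=N/\sqrt n$. If $\Gamma(x)\ge\sqrt n$, take $S=1$. Otherwise let $\ell=\lceil\sqrt n/\Gamma(x)\rceil$. Then $\Lambda(\ell)\le C\sqrt n\,\Gamma(x)$, by the first bound in (4) if $x\ge1$ and by the bound $C\sqrt{N\ell}$ if $x\le1$.

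Bernstein's inequality and a union bound give a variable $\zeta\ge0$ with $\Pr(\zeta>y)\le\exp(-y)$ such that, with $a=(\Lambda(\ell)+\zeta)/n$,
$$(\mathbb P_n-P)\phi_w\le\sqrt{2a}\,\|\phi_w\|_{L^2(P)}+a\qquad\text{for all }w\in\mathcal U_\ell.$$

Average this over an $\ell$-sample $w$ of $u$. The left side becomes $(\mathbb P_n-P)\phi_u$, and
$$\mathbb E_w\|\phi_w\|_{L^2(P)}\le\|\phi_u\|_{L^2(P)}+\ell^{-1/2}\le\|\phi_u\|_0+\epsilon+\ell^{-1/2}.$$
Since $P_0\phi_u=0$, (2) gives $P\phi_u\le2\epsilon\|\phi_u\|_0+\epsilon^2$. So $S=C(a+1/\ell+\epsilon^2)$ has both properties. □

**Lemma 3.** *Let $\xi_1,\dots,\xi_n\in[-1,1]^N$ be adapted to a filtration $(\mathcal F_i)$. Write*
$$\mathbb P_nf=\frac1n\sum_if(\xi_i),\qquad\bar{\mathbb P}_nf=\frac1n\sum_i\mathbb E[f(\xi_i)\mid\mathcal F_{i-1}],\qquad f_u(\xi)=\langle u,\xi\rangle_+ .$$
*For each $\alpha\in(0,1]$ there is a random variable $Z\ge0$ with $\|Z\|_{\rm rms}\le C_\alpha\Gamma(N/n)/\sqrt n$ such that*
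$$|\mathbb P_nf_u-\bar{\mathbb P}_nf_u|\le\alpha\,\bar{\mathbb P}_nf_u+Z\qquad\text{for all }u.$$

*Proof of Lem. 3.* Constants in this proof depend only on $\alpha$. Put $\beta=\alpha/40$ and $t_0=\Gamma(N/n)/\sqrt n$. If $t_0\ge1$, take $Z=1$. Otherwise let $t_j=2^jt_0$, where $j$ runs from $1$ to the first index with $t_j\ge1$.

*Approximation.* Define $\chi_j(y)=\min(y_+,t_j)-\min(y_+,t_{j-1})$. On $[-1,1]$ we have $0\le y_+-\sum_j\chi_j(y)\le t_0$. Each $\chi_j$ is 1-Lipschitz, takes values in $[0,t_j]$, and vanishes for $y\le t_j/2$. Therefore
$$|\chi_j(y)-\chi_j(y')|\le\beta t_j\mathbf 1\{y\ge t_j/4\}+t_j\mathbf 1\{|y-y'|>\beta t_j\}.$$

Let $w_j$ be an $\ell_j$-sample of $u$, where $\ell_j=\lceil4j/(\beta t_j)^2\rceil$. For each fixed $\xi$, Hoeffding's inequality gives $\Pr_w(|\langle w_j-u,\xi\rangle|>\beta t_j)\le2\cdot4^{-j}$. Also $\sum_jt_j\mathbf 1\{y\ge t_j/4\}\le8y_+$. So the function $G_u(\xi)=\sum_j\mathbb E_w\chi_j(\langle w_j,\xi\rangle)$ satisfies, pointwise,
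$$|G_u-f_u|\le8\beta f_u+3t_0. \tag{5}$$

*Concentration.* Let $f$ take values in $[0,t_j]$, and put $\lambda=\beta/t_j$. The bound $\exp(y)\le1+y+y^2$ for $|y|\le1$, applied conditionally at each step, gives
$$\mathbb E\exp\Big(\lambda n\big[\pm(\mathbb P_n-\bar{\mathbb P}_n)f-\beta\bar{\mathbb P}_nf\big]\Big)\le1 .$$

Let $Z_j$ be the maximum of $|(\mathbb P_n-\bar{\mathbb P}_n)f|-\beta\bar{\mathbb P}_nf$ over $f=\chi_j(\langle w,\cdot\rangle)$ with $w\in\mathcal U_{\ell_j}$. It is nonnegative because $0\in\mathcal U_{\ell_j}$. By a union bound, it exceeds $(\Lambda(\ell_j)+y)/(\lambda n)$ with probability at most $2\exp(-y)$. Hence $\|Z_j\|_{\rm rms}\le Ct_j\Lambda(\ell_j)/n$.

Averaging over the $w_j$ gives $|(\mathbb P_n-\bar{\mathbb P}_n)G_u|\le\beta\bar{\mathbb P}_nG_u+\sum_jZ_j$. We combine this with (5) and with
$$\frac{(1+\beta)(1+8\beta)}{1-8\beta}\le1+\alpha,\qquad\frac{(1-\beta)(1-8\beta)}{1+8\beta}\ge1-\alpha .$$
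This gives the claimed inequality with $Z=C(t_0+\sum_jZ_j)$.

*Summing the scales.* We have $t_j^{-2}\le\ell_j\le Cjt_j^{-2}$. If $N\le n$, then (4) gives
$$\sum_jt_j\Lambda(\ell_j)\le CN^{1/3}\sum_jj^{2/3}t_j^{-1/3}\le CN^{1/3}t_0^{-1/3}=Cnt_0 .$$
If $x=N/n\ge1$, then $Nt_j^2=4^jx(1+\log x)$, and (4) gives
$$\sum_jt_j\Lambda(\ell_j)\le C\sum_j\frac{j\,(j+\log x)}{2^jt_0}\le\frac{C(1+\log x)}{t_0}=Cnt_0 .$$
In both cases $\|Z\|_{\rm rms}\le Ct_0$. □

### B.3 PROOF OF THM. 1

For a nonempty convex set $\mathcal K\subset\mathbb R^N$, the separation theorem gives
$$\operatorname{dist}_\infty(y,\mathcal K)=\sup_u\Big\{\langle u,y\rangle-\sup_{y'\in\mathcal K}\langle u,y'\rangle\Big\}. \tag{6}$$

Define a linear map $\Phi$ from tilts to $\mathbb R^N$ by
$$\Phi(v)_k=\sum_eP_0[F_kv_e]=\sum_eP_0[\psi_{k,e}v_e].$$
The second equality is (3) with $\Delta=v_bp_b^0$. Let $y=(\mathbb P_n\phi_k)_{k\le N}$.

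**The additive model** By (1), $q_k(M_v^+)=q_k(M_0)+\Phi(v)_k$ exactly. Given $u$, take
$$v_b=\frac1{4m}\big(\operatorname{sgn}\psi_{u,b}-p_b^0\operatorname{sgn}\psi_{u,b}\big).$$
This is a tilt. Since $p_b^0\psi_{u,b}=0$,
$$\langle u,\Phi(v)\rangle=\frac1{4m}\sum_eP_0|\psi_{u,e}|\ge\frac1{4m}P_0|\phi_u|. \tag{7}$$

Apply Lem. 3 with $\alpha=1/(12m)$ to the independent vectors $(\phi_k(X^{(i)}))_k$, after rescaling. Here $\bar{\mathbb P}_n=P$. For $f=(\phi_u)_+$ we have $P_0f^2\le CP_0f$, so (2) gives $|Pf-P_0f|\le\alpha P_0f+C\epsilon^2$. Therefore
$$|\mathbb P_nf-P_0f|\le3\alpha P_0f+C(Z+\epsilon^2).$$

Use this for $u$ and for $-u$, and recall that $P_0\phi_u=0$. We obtain
$$\langle u,y\rangle\le\frac1{4m}P_0|\phi_u|+C(Z+\epsilon^2)\qquad\text{for all }u.$$
By (6) and (7), $y$ is within $C(Z+\epsilon^2)$ of the image of the set of tilts under $\Phi$.

**The multiplicative model** We have $|\prod_e(1+v_e)-1-\sum_ev_e|\le C\sum_ev_e^2$. Hence
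$$|q_k(M_v^\times)-q_k(M_0)-\Phi(v)_k|\le C\sum_e\|v_e\|_0^2. \tag{8}$$

Take $S$ from Lem. 2. Let $\mathcal K$ be the image under $\Phi$ of the convex set of tilts with $\sum_e\|v_e\|_0^2\le S$. The $\psi_{u,e}$ are martingale differences under $P_0$, so $\sum_e\|\psi_{u,e}\|_0^2=\|\phi_u\|_0^2$. They are bounded by $2\kappa^m$.

Put $c_0=1/(4m\kappa^m)$ and $\lambda=\min\{c_0,\sqrt S/\|\phi_u\|_0\}$, with $\lambda=c_0$ if $\|\phi_u\|_0=0$. Then $v_b=\lambda\psi_{u,b}$ is one of these tilts, and
$$\langle u,\Phi(v)\rangle=\lambda\|\phi_u\|_0^2\ge\sqrt S\,\|\phi_u\|_0-S/c_0 .$$
Lem. 2 and (6) give $\operatorname{dist}_\infty(y,\mathcal K)\le CS$. By (8), $\inf_v\max_k|q_k(M^\times_v)-\hat q_k|\le CS$.

In both cases the optimization tolerance $1/n$ is absorbed by the stated bound. □

### B.4 PROOF OF THM. 2

For part (a), return the pilot or the corrected model, whichever has the smaller bound in Lem. 1 and Thm. 1.

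For part (b), let $L_t\in\{1,\dots,K\}$, $A_t\in\{0,1\}$ and $Y_t\in\{\pm1\}$. The pilot assigns treatments by fair coins. Every query uses the strategy "always $0$" or "always $1$", so $\kappa=2$. Lists with fewer than $N$ queries are padded with repetitions.

We draw the lists at random. The next lemma shows that knowing a long random list barely changes the posterior mean.

**Lemma 4.** *Let $(Q_\theta)$ be positive laws for data $D$ on a finite set, indexed by all sign vectors $\theta$ of a given length. Suppose that $Q_{\theta'}[(dQ_\theta/dQ_{\theta'})^4]\le B$ for all $\theta,\theta'$. Draw a codebook of $J$ independent uniform sign vectors, select $\theta$ uniformly from it, and draw $D\sim Q_\theta$. Put*
$$\bar\theta=\mathbb E[\theta\mid D],\qquad\tilde\theta=\mathbb E[\theta\mid D,\text{codebook}].$$
*Then $\mathbb E(\tilde\theta_i-\bar\theta_i)^4\le CB/J^2$ for each coordinate $i$.*

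*Proof of Lem. 4.* Let $\bar Q$ be the average of the $Q_\theta$. Under $\mathbb E'$, let the codebook $\theta^1,\dots,\theta^J$ and $D\sim\bar Q$ be independent. Put
$$\rho_j=\frac{dQ_{\theta^j}}{d\bar Q}(D),\qquad\rho=\frac1J\sum_j\rho_j,\qquad W=\frac1J\sum_j\rho_j(\theta_i^j-\bar\theta_i).$$
The actual law of the codebook and data has density $\rho$ relative to the independent law, and $\tilde\theta_i-\bar\theta_i=W/\rho$.

Convexity of $y\mapsto y^{-3}$ gives $\mathbb E'\rho_j^4\le B$. Given $D$, both $W$ and $\rho-1$ are averages of $J$ independent centered variables under $\mathbb E'$. Their fourth moments are therefore at most $CB/J^2$. Since $|W|\le2\rho$,
$$\mathbb E(W/\rho)^4=\mathbb E'[W^4/\rho^3]\le8\,\mathbb E'W^4+8\,\mathbb E'\mathbf 1\{\rho<1/2\}\le CB/J^2 .\qquad\square$$

**Step 1: one query** Take the query $\mathbb EY_1$ under "always $1$", and the uniform pilot. Consider outcomes with constant mean $\pm c\min\{\epsilon,n^{-1/2}\}$. For small $c$, the two sample laws are within total variation $1/2$. The risk is therefore at least $c\min\{\epsilon,n^{-1/2}\}$.

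Next let $\delta=c\epsilon$, and let the $L_t$ be independent and uniform. For independent random signs $\theta_h$, set
$$\Pr(A_t=1\mid L_t=h)=\frac{1+\delta\theta_h}2,\qquad\mathbb E[Y_t\mid L_t=h,A_t]=\delta\theta_h .$$
As $K\to\infty$, the query tends to $0$ in probability, and the probability of a repeated covariate value in the sample tends to $0$.

Without repeats, the data averaged over $\theta$ have the same law as under fair coins with $\mathbb E[Y_t\mid L_t,A_t=a]=(2a-1)\delta^2$. In that model the query equals $\delta^2$. All these models are within $\epsilon$ of the pilot. So the risk is at least $c\epsilon^2$ for large $K$.

**Step 2: reduction** It remains to prove the bound $c\min\{\epsilon,\sqrt{\log(2+x)/n}\}$, with $x=N/\sqrt n$ or $x=N/n$. If $N>n^2$, these two bounds have the same order, and the bound for $\mathfrak M_{\rm all}$ implies the one for $\mathfrak M_{\rm stat}$. So in the stationary case we assume $N\le n^2$. Define $R$ by
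$$\log R=\begin{cases}\min\{\tfrac13\log(N/\sqrt n),\ n\epsilon^2\}&\text{for }\mathfrak M_{\rm stat},\\[2pt] \min\{\log(N/n),\ n\epsilon^2\}&\text{for }\mathfrak M_{\rm all}.\end{cases}$$

If $R$ is below a constant $R_0$, Step 1 suffices. Otherwise put $\delta=c_1\sqrt{(\log R)/n}$, so that $\delta\le c_1\epsilon$. We must show that the risk is at least $c\delta$.

In both constructions below, the pilot is the model with $\delta=0$, and all one-trajectory likelihood ratios lie within $1\pm C\delta$. Hence $H(P,P_0)\le C\delta$, and Lem. 4 applies with $B=\exp(Cn\delta^2)$. Fix $c_1\le1/100$ small enough that $H(P,P_0)\le\epsilon$ and $B\le\sqrt R$. Then choose $R_0$ large. In particular, $\delta\ge n^{-1/2}$.

Suppose that for every codebook some learner has risk at most $r$ on the resulting list. We run that learner in the experiment of Lem. 4. Its output depends on $\theta$ only through the data and the codebook. We will take $K$ to be a power of two, so that there are $K$ orthogonal Walsh functions $f:\{1,\dots,K\}\to\{\pm1\}$.

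**Step 3: stationary models** Here $R\le\sqrt n$. Choose $K=J\in(R\sqrt n/6,\ R\sqrt n/3]$. Then $\log R\le K\le n$ and $3K\le N$.

Let $L_1$ be uniform. With probability $1/2$ let $L_t=L_{t-1}$, and otherwise draw $L_t$ uniformly. Treatments are fair coins, and $\mathbb E[Y_t\mid L_t=h,A_t]=\delta\theta_h$.

Put $I=\mathbf 1\{L_2=L_3\}$. The list consists of the means, under "always $0$", of
$$I\,\theta^j_{L_2}Y_2\quad(j\le J),\qquad I\,f(L_2)\quad(f\text{ Walsh}),\qquad I\,Y_2Y_3 .$$

For a fitted model in $\mathfrak M_{\rm stat}$, let $\hat\nu_h$ be its probability of $L_2=L_3=h$. Let $\hat\mu_h$ be its mean of $Y_t$ given $L_t=h$ and $A_t=0$, which is the same for $t=2$ and $t=3$. Since $Y$ has no children in $\mathcal G_*$, its answers are
$$\sum_h\hat\nu_h\hat\mu_h\theta^j_h,\qquad\sum_h\hat\nu_hf(h),\qquad\sum_h\hat\nu_h\hat\mu_h^2 .$$

In the true model, $\nu_h=s/K$ for some $s\in[1/2,1]$. The query of the selected codeword equals $s\delta$, and the last query equals $s\delta^2$. If $r\le\delta/4$, Cauchy–Schwarz gives
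$$\frac\delta4\le\mathbb E\sum_h\hat\nu_h\hat\mu_h\tilde\theta_h\le(\delta^2+r)^{1/2}\Big(\mathbb E\sum_h\hat\nu_h\tilde\theta_h^2\Big)^{1/2}. \tag{9}$$

We now bound the last factor. Let $S_h$ be the sum of the observed outcomes whose covariate equals $h$. Then $\bar\theta_h=\tanh(S_h\operatorname{artanh}\delta)$. Given $\theta$, the variable $S_h$ is a sum of $n$ independent terms. Each term is bounded by $T$, is nonzero with probability at most $T/K$, and has mean $\pm T\delta/K$. Using $n\delta^2\le\log R\le K\le n$,
$$\mathbb E\bar\theta_h^4\le C\delta^4\Big[\Big(\frac{n\delta}K\Big)^4+\Big(\frac nK\Big)^2+\frac nK\Big]\le\frac{C\log^2R}{K^2}.$$
With Lem. 4, this gives $\mathbb E\tilde\theta_h^4\le CR/K^2$.

Parseval's identity for the Walsh queries gives $\mathbb E\|\hat\nu-\nu\|_2^2\le r^2$. Writing $\hat\nu=\nu+(\hat\nu-\nu)$ and applying Cauchy–Schwarz, we get
$$\mathbb E\sum_h\hat\nu_h\tilde\theta_h^2\le\frac{C\sqrt R}K+Cr\sqrt{\frac RK}\le\frac{C(n^{-1/2}+r)}{\sqrt R}\le\frac{C\delta}{\sqrt R}.$$
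Now (9) implies $\delta^2/16\le C\delta^2/\sqrt R$, which is false for large $R_0$. Hence $r>\delta/4$.

**Step 4: all causal models** Choose $K\in[n\sqrt R,\ 2n\sqrt R)$ and $J=\lceil nR/6\rceil$. Then $3J+K\le N$ for large $R_0$.

A codeword is now $\theta=(\eta_h,\omega_{h0},\omega_{h1})_{h\le K}$. Let $\eta_\bullet=K^{-1}\sum_h\eta_h$. Time steps are independent, treatments are fair coins, and
$$\Pr(L_t=h)=\nu_h=\frac{1+\delta(\eta_h-\eta_\bullet)}K,\qquad\mathbb E[Y_t\mid L_t=h,A_t=a]=\delta\omega_{ha}.$$
The data therefore consist of $nT$ independent triples.

The list contains the means of the Walsh functions of $L_1$. For each codeword it also contains the mean of $\eta_{L_1}$ and, for $a=0,1$, the mean of $\omega_{L_1a}Y_1$ under "always $a$".

Any fitted causal model has a single law $\hat\nu$ for $L_1$ and conditional means $\hat\mu_{ha}\in[-1,1]$ for $Y_1$. Combine its three answers for the selected codeword into
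$$\Omega=\sum_h\hat\nu_h\Big(\hat\mu_{h0}\omega_{h0}+\hat\mu_{h1}\omega_{h1}-\tfrac32\eta_h\Big).$$
The true value of this combination is $2\delta-\frac32(\eta_\bullet+\delta(1-\eta_\bullet^2))$, whose mean is at least $\delta/2$. Thus
$$\mathbb E\,\Omega\ge\delta/2-3.5\,r. \tag{10}$$

Let $n_h$ be the number of triples with covariate $h$. We claim that
$$|\bar\omega_{h0}|+|\bar\omega_{h1}|-\tfrac32\bar\eta_h\le2\delta nT/K\qquad\text{whenever }\delta n_h\le1/2. \tag{11}$$

To prove this, condition on the data and all other signs. The mean of the remaining sign is the hyperbolic tangent of half its log-likelihood ratio. For the outcome signs, this gives $|\bar\omega_{h0}|+|\bar\omega_{h1}|\le n_h\operatorname{artanh}\delta\le1.01\,\delta n_h$.

Changing $\eta_h$ from $-1$ to $1$ changes $K\nu_{h'}$ by $2\delta(\mathbf 1\{h'=h\}-1/K)$, and $K\nu_{h'}\in[0.98,1.02]$. By the mean value theorem, half the log-likelihood ratio is at least $0.98\,\delta n_h-1.03\,\delta nT/K$. The function $\tanh$ is increasing and 1-Lipschitz, with $\tanh y\ge0.9y$ on $[0,1/2]$. So $\bar\eta_h\ge0.88\,\delta n_h-1.03\,\delta nT/K$, and (11) follows.

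Call $h$ *crowded* if $\delta n_h>1/2$. Since $1\le\log R\le n$ and $c_1\le1/100$, the expected number of crowded values is at most
$$K\Big(\frac{1.02\,nT}K\Big)^{1/(2\delta)}\le2n\sqrt R\,R^{-1/(8\delta)}=2n\sqrt R\,\exp\Big(-\frac{\sqrt{n\log R}}{8c_1}\Big)\le1 .$$

Lem. 4 gives $\mathbb E\|\tilde\theta-\bar\theta\|_2^2\le CK\sqrt B/J\le CR^{-1/4}\le1$. Parseval's identity gives $(\mathbb E\|\hat\nu\|_2^2)^{1/2}\le r+2/\sqrt K$.

In $\mathbb E\,\Omega$ we may replace $\theta$ by $\tilde\theta$. By Cauchy–Schwarz, replacing $\tilde\theta$ by $\bar\theta$ costs at most $3(r+2/\sqrt K)$, and the crowded values then contribute at most $3.5(r+2/\sqrt K)$. Applying (11) to the other values gives
$$\mathbb E\,\Omega\le\frac{2\delta T}{\sqrt R}+6.5\Big(r+\frac2{\sqrt K}\Big).$$
Finally, $K^{-1/2}\le\delta R^{-1/4}$. Comparing with (10) gives $r\ge\delta/40$ for large $R_0$. □

### B.5 PROOF OF THM. 3

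The lower bound follows from the two-point argument of Step 1 and from Step 4, with $\epsilon=1$. Both assign treatments by known fair coins.

For the upper bound, let $\mathcal P=\{P_{M,\pi}:M\in\mathfrak M_{\rm all}\}$. This set is compact and convex, because it is cut out of the simplex by the linear equations $Q(x_{\le e})=Q(x_{<e})\pi_e(x_e\mid x_{<e})$ at treatment nodes. Use (1) with $\pi^0=\pi$, so that each query is the linear function $Q\mapsto QF_k$ on $\mathcal P$.

A learner is a map from the finite set of samples to $\mathcal P$. Learners form a compact convex set, on which each mean squared error is convex and continuous. By the minimax theorem [Sion, 1958], the minimax squared risk equals the supremum of the Bayes risks over finitely supported priors on pairs $(P,k)$. Fix such a prior.

Let $Q_i\in\mathcal P$ be the posterior predictive law of the trajectory $X^{(i)}$ given the earlier trajectories. Apply the construction of Sec. 4.1 with pilot $Q_i$, singleton blocks and $U_e=X_{<e}$. It gives
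$$\phi_k^{(i)}=\sum_{e\in\mathcal N}(V_eF_k-V_{e-1}F_k).$$
The omitted treatment terms have mean zero under every $P\in\mathcal P$. Hence $Q_iF_k+P\phi^{(i)}_k=PF_k$ exactly. Define
$$\tilde q_k=\frac1n\sum_i\big(Q_iF_k+\phi_k^{(i)}(X^{(i)})\big).$$
Given $(P,k)$, the error $\tilde q_k-PF_k$ is an average of bounded martingale differences. Its mean square is at most $C/n$.

Under the marginal law of the data, $X^{(i)}$ has conditional law $Q_i$, and $Q_i\phi^{(i)}_u=0$. Apply Lem. 3 to $u$ and $-u$, with $\alpha=1/(4m)$ and $\xi_i$ the rescaled vector $(\phi_k^{(i)}(X^{(i)}))_k$. For all $u$,
$$\langle u,\tilde q\rangle\le\frac1n\sum_i\Big(Q_iF_u+\frac1{4m}Q_i|\phi_u^{(i)}|\Big)+CZ\le\max_{Q\in\mathcal P}QF_u+CZ .$$
The last inequality is (7), applied to additive tilts of each $Q_i$.

By (6), some $\hat Q\in\mathcal P$ satisfies $\max_k|\hat QF_k-\tilde q_k|\le CZ$. Returning $\hat Q$ gives Bayes risk at most $C\log(2+N/n)/n$. Since all answers lie in $[-1,1]$, the risk is also bounded by a constant. □
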